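# Estimation of Asymptotically Linear Space-Invariant Dynamics at Any Sampling Interval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that a broad class of nonlinear space-invariant systems has no temporal aliasing. The systems are scalar lattice fields driven by additive white noise. The local rule may be any continuously differentiable function with bounded gradient that is linear up to a sublinear term. The transition law over one sampling interval, however long, determines the rule and the noise level. This holds on the infinite lattice and on periodic grids longer than six stencil radii, and the factor six is sharp. For a finite dictionary of such rules, with compact convex parameter set and known noise level, the minimax mean squared error from N spatial points and M ≥ 1 timesteps is of order $N^{-1}M^{-1}$. This rate assumes that the horizon is bounded or the linear part is stable, and its constants are not explicit. We also classify aliasing for all smooth elliptic diffusions on closed manifolds, reversible or not: the diffusion matrix is always determined, and the drift is ambiguous only through rigid motions.**

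***Index Terms*—Space-invariant, system identification, aliasing, nonlinear dynamics, low-frequency data.**

## I. Introduction

Spatiotemporal data often consist of a few large images taken far apart in time, while the goal is the differential equation acting between them. Naumer and Kamalabadi [1] showed that space-invariance compensates for a shortage of timesteps. For stable linear dynamics on $N$ points observed over $M$ steps, they bounded the mean squared error (MSE) per parameter by $N^{-1}M^{-1}$ to leading order. Their aim was to explain the success of methods that learn partial differential equations from data. Their analysis, however, concerns the one-step map of a linear system. Methods that recover nonlinear equations differentiate or integrate the data in time [2], [3], which needs fine sampling, and the recent one-shot theory of [4] assumes that every term of the equation can be evaluated.

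Under coarse sampling, the equation may not be determined at all. Distinct linear systems can have the same sampled law [5], [6], and the sampling theorem for nonlinear flows in [7] requires a minimum sampling frequency. Reversible diffusions are not aliased, because a positive self-adjoint operator has only one self-adjoint logarithm [8]. The low-frequency theory in [9], [10] treats such models, but advection and nonreciprocal coupling destroy reversibility. For linear equations with constant coefficients, Fourier analysis allows recovery from two snapshots [11]. A nonlinearity couples the frequencies, and that approach no longer applies.

In this work, we prove that the sampling interval is no obstacle for any asymptotically linear local rule (Theorem 3.1). The rule need not be reversible, analytic, weakly nonlinear, or of a parametric form. For finite dictionaries, the rate $N^{-1}M^{-1}$ then holds down to a single pair of snapshots, under the conditions of Section IV (Theorem 6.1). A separate argument settles the aliasing problem for smooth elliptic diffusions on closed manifolds (Theorem 7.1). We know of no published results of this generality for nonreversible dynamics. Real-valued rules of superlinear growth, such as a cubic reaction, are not covered.

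Our starting point is the fact, used by Hansen and Scheinkman [8], that a generator commutes with its transition operator. The difference of two aliased drifts therefore generates a symmetry of the sampled system, and the main step is to show that such a symmetry is rigid. We test it against large exponentials, in the spirit of the recovery of decaying Schrödinger potentials in [12], and we shift the noise as in the coupling method of [13]. The paper first describes the model and proves identifiability. It then gives a lower bound, constructs an estimator that attains it, and ends with compact state spaces.

## II. System Model

Let $\Lambda$ be either $\mathbb Z^d$ or the periodic grid $(\mathbb Z/n\mathbb Z)^d$ with $N=n^d$ points. Let $K=\{-r,\dots,r\}^d$ with $r\ge1$. The field evolves according to

$$dX_j=f\big((X_{j+i})_{i\in K}\big)\,dt+\sigma\,dW_j,\qquad j\in\Lambda,\tag{1}$$

where $\sigma>0$ and the $W_j$ are independent standard Brownian motions. The rule $f:\mathbb R^K\to\mathbb R$ is *admissible* if it is $C^1$ with bounded gradient and

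$$f(y)=\sum_{i\in K}a_iy_i+o(|y|)\qquad\text{as }|y|\to\infty.\tag{2}$$

Examples include advection–diffusion with a saturating reaction, Kuramoto lattices, and tanh networks of any depth with a linear skip connection. The field is sampled at an arbitrary fixed interval $\Delta>0$.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the constant field, and $S^j$ for the shift by $j$. States lie in the Hilbert space $E$ with norm

$$\|x\|^2=\sum_{j\in\Lambda}e^{-|j|}x_j^2,$$

where $|j|$ is the distance to the origin. The process $W$ has continuous paths in $E$.

A map $g$ on $E$ is *regular* if it is Lipschitz and has a Gâteaux derivative $Dg(x)z$ that is jointly continuous in $(x,z)$. Let $\mathcal B$ be the vector space of regular maps $b:E\to E$ that commute with shifts and satisfy $\|b(x)-Ax\|=o(\|x\|)$, where $A$ is a convolution with a real kernel supported in $K$. We call $A$ the *linear part* of $b$. Every admissible rule defines a drift $b\in\mathcal B$, and (1) becomes

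$$X(t)=x+\int_0^tb(X(s))\,ds+\sigma W(t).\tag{3}$$

Equation (3) is solved path by path. By Gronwall's inequality, its solution $X(t;x)$ is continuous in the noise path and regular in $x$, with a deterministic Lipschitz constant. Moreover,

$$\sup_{t\le\Delta}\|X(t;x)\|\le C(1+\|x\|+W^*),\qquad W^*=\sup_{t\le\Delta}\|W(t)\|.\tag{4}$$

If $b$ depends linearly on a parameter, the derivative of $X$ in that parameter solves the variational equation. It is jointly continuous in the parameter, the initial state and the noise path, and it also satisfies (4). The semigroup $P_tg(x)=\mathbb E[g(X(t;x))]$ preserves regular functions.

We use four standard Gaussian facts [14]:

- the Cameron–Martin formula;
- the bound $\log\mathbb E[e^{\lambda W^*}]\le C(1+\lambda^2)$;
- the full support of $W$ among continuous $E$-valued paths starting at zero;
- the Poincaré inequality, by which a functional of $W$ has variance at most $c^2$ if every shift $\gamma$ of the noise changes it by at most $c(\int|\gamma'|^2dt)^{1/2}$.

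## III. Identifiability

In this section, we show that $P_\Delta$ determines the dynamics. Throughout, $\Lambda=\mathbb Z^d$ or $n>6r$.

We begin with large exponential moments. Let $G(t)=\sigma\int_0^te^{(t-s)A}dW(s)$. For a continuous linear functional $\eta$ on $E$, identified with its coefficient sequence, set

$$q(\eta)=\tfrac12\operatorname{var}\eta(G(\Delta))=\frac{\sigma^2}{2}\int_0^\Delta|\eta\circ e^{tA}|^2dt.\tag{5}$$

**Lemma 3.1:** Let $b\in\mathcal B$, and let $h:E\to\mathbb R$ be Lipschitz with $h(y)=\eta(y)+o(\|y\|)$. Put $u_R=R^{-1}\log P_\Delta e^{Rh}$. Then, for every $x\in E$, as $R\to\infty$,

$$u_R(x)/R\to q(\eta),\qquad u_R(x)-u_R(0)\to\eta(e^{\Delta A}x).$$

The second limit is exactly linear even at states where the nonlinearity is strong.

*Proof:* Define $w_R(x)=u_R(x)-\eta(e^{\Delta A}x)-Rq(\eta)$. These functions are Lipschitz uniformly in $R$. We show that they are small at scale $R$ and nearly convex at smaller scales.

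Fix $\epsilon\in(0,1)$. Variation of constants and (4) give

$$\big|h(X(\Delta;x))-\eta(e^{\Delta A}x)-Z\big|\le\epsilon(\|x\|+W^*)+C_\epsilon,$$

where $Z=\eta(G(\Delta))$. Hölder's inequality with exponents $1+\epsilon$ and $1+1/\epsilon$ yields

$$\log\mathbb E[e^{RZ+R\epsilon W^*}]\le(1+\epsilon)R^2q(\eta)+C\epsilon(1+R^2),$$

$$\log\mathbb E[e^{RZ-R\epsilon W^*}]\ge(1+\epsilon)^{-1}R^2q(\eta)-C\epsilon(1+R^2).$$

For the second bound, it is applied to $\mathbb E[e^{RZ/(1+\epsilon)}]$. Thus, for $R\ge1$,

$$|w_R(x)|\le C\epsilon(R+\|x\|)+C_\epsilon,\tag{6}$$

which proves the first limit.

Now fix a finitely supported $z$, a length $1\le\ell\le R$, and a time $0<\tau\le\Delta$. Put $\gamma(t)=\sigma^{-1}\ell z\min(t/\tau,1)$. Let $X$ start at $x$ with noise $W$, and let $X^\pm$ start at $x\pm\ell z$ with noise $W\mp\gamma$. Then

$$X^\pm(t)-X(t)=\pm\ell z(1-t/\tau)_++\int_0^t\big(b(X^\pm)-b(X)\big)ds.$$

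The first term vanishes after time $\tau$, so Gronwall's inequality gives $\|X^\pm(\Delta)-X(\Delta)\|\le C\ell\tau$. Constants may now depend on $z$, but not on $x$, $\ell$, $\tau$ or $R$.

Let $\zeta=\int\gamma'\cdot dW$ and $J=\ell^2|z|^2/(\sigma^2\tau)$. The Cameron–Martin formula reads

$$P_\Delta e^{Rh}(x\pm\ell z)=\mathbb E\big[e^{Rh(X^\pm(\Delta))\pm\zeta-J/2}\big].$$

Multiplying these two identities and applying the Cauchy–Schwarz inequality cancels $\zeta$:

$$P_\Delta e^{Rh}(x+\ell z)\,P_\Delta e^{Rh}(x-\ell z)\ge e^{-J-CR\ell\tau}\big(P_\Delta e^{Rh}(x)\big)^2.$$

With $\tau=\Delta\sqrt{\ell/R}$, this becomes

$$w_R(x+\ell z)-2w_R(x)+w_R(x-\ell z)\ge-C\ell\sqrt{\ell/R}.\tag{7}$$

Consider the slopes $s_R(\ell)=(w_R(x+\ell z)-w_R(x))/\ell$. Applying (7) at $x+\ell z$ gives $s_R(\ell)\le s_R(2\ell)+C\sqrt{\ell/R}$. Fix $\alpha\in(0,1)$ and sum over powers of two up to the one, $\ell_R$, that lies in $(\alpha R/2,\alpha R]$:

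$$s_R(1)\le s_R(\ell_R)+C\sqrt\alpha.$$

By (6), $s_R(\ell_R)\to0$. Since $\alpha$ is arbitrary, $\limsup_R\,(w_R(x+z)-w_R(x))\le0$. Exchanging $x$ and $x+z$ shows that the limit is zero. Finitely supported vectors are dense in $E$, so the uniform Lipschitz bound completes the proof. ■

For $v\in\mathcal B$, write $vg(x)=Dg(x)v(x)$, and let $\phi_s$ be the flow of $v$. If $V$ is the linear part of $v$, then $\phi_s$ is regular and $\phi_s(x)=e^{sV}x+o(\|x\|)$. We call $v$ a *symmetry* of $P_\Delta$ if

$$\phi_s(X(\Delta;x))\ \text{ and }\ X(\Delta;\phi_s(x))\ \text{ have the same law for all }s,x.\tag{8}$$

Let $P_t^\epsilon$ be the semigroup with drift $b+\epsilon v$ and the same noise level, and let $\dot P_t=\partial_\epsilon P^\epsilon_t|_{\epsilon=0}$.

**Lemma 3.2:** Let $b,v\in\mathcal B$. If $P^1_\Delta=P_\Delta$, or if $\dot P_\Delta$ vanishes on regular functions, then $v$ is a symmetry of $P_\Delta$.

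*Proof:* In the first case, put $Q_t=P_t^1-P_t$. Both terms commute with $P_\Delta=P^1_\Delta$, so $Q_tP_\Delta=P_\Delta Q_t$. In the second case, put $Q_t=\dot P_t$. Differentiating $P_t^\epsilon P_\Delta^\epsilon=P_\Delta^\epsilon P_t^\epsilon$ gives the same identity on regular functions.

Drive all the equations with the same noise. For regular $g$, (3) shows in both cases that $t^{-1}Q_tg(x)\to vg(x)$ as $t\to0$, with the bound $C(1+\|x\|)$. Dominated convergence gives $vP_\Delta g=P_\Delta vg$. Applying this to $g\circ\phi_s$, we find

$$\frac{d}{ds}\Big[P_\Delta(g\circ\phi_s)(\phi_{-s}(x))\Big]=\big[P_\Delta v(g\circ\phi_s)-vP_\Delta(g\circ\phi_s)\big](\phi_{-s}(x))=0.$$

Regular functions determine laws, and (8) follows. ■

**Lemma 3.3:** Every symmetry $v\in\mathcal B$ of $P_\Delta$ is affine.

*Proof:* By (8), $P_\Delta e^{R\eta\circ\phi_s}(x)=P_\Delta e^{R\eta}(\phi_s(x))$. Apply Lemma 3.1 with $h=\eta\circ\phi_s$ on the left and $h=\eta$ on the right. For every $\eta$, this gives

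$$\eta(e^{sV}e^{\Delta A}x)=\eta\big(e^{\Delta A}(\phi_s(x)-\phi_s(0))\big),\qquad q(\eta\circ e^{sV})=q(\eta).\tag{9}$$

Since $e^{\Delta A}$ is invertible, each $\phi_s$ is affine, and so is $v$. ■

Space-invariance has not yet been used. In any finite dimension, then, two aliased drifts that are regular and asymptotically linear, with the same noise $\sigma W$, differ by an affine map. Space-invariance removes this remaining ambiguity.

**Lemma 3.4:** If $A$ and $A'$ have real kernels supported in $K$ and $e^{\Delta A}=e^{\Delta A'}$, then $A=A'$.

*Proof:* Let $\delta$ be the difference of the kernels. Its Fourier transform takes values in $(2\pi\mathrm i/\Delta)\mathbb Z$. On $\mathbb Z^d$ the transform is continuous and is real at frequency zero, so it vanishes.

On the periodic grid, Fourier inversion gives

$$\delta_k=\frac{2\pi\mathrm i}{\Delta N}\sum_jm_j\,\xi^{j\cdot k},$$

where the $m_j$ are integers and $\xi$ is a primitive $n$th root of unity. By the Galois automorphisms $\xi\mapsto\xi^u$, the support of $\delta$ is invariant under multiplication by units $u$ modulo $n$.

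Suppose that the support contains a point $k\in K$ with a coordinate $k_i\ne0$. Put $e=\gcd(k_i,n)\le r$ and $m=n/e>6$. As $u$ varies, $uk_i$ runs through $e$ times all the units modulo $m$. One of $(m-1)/2$, $m/2-1$ and $m/2-2$ is such a unit. Hence the support has a point with a coordinate in $[n/2-2r,\,n/2]$. Since $n>6r$, that point lies outside $K$, a contradiction. Only $\delta_0$ remains, and it is both real and purely imaginary. ■

**Theorem 3.1:** Let $\Lambda=\mathbb Z^d$ or $n>6r$, and let $\Delta>0$. If two systems with drifts $b,b'\in\mathcal B$ and noise levels $\sigma,\sigma'>0$ have the same $P_\Delta$, then $b=b'$ and $\sigma=\sigma'$. In particular, $P_\Delta$ determines the rule among all admissible rules on $K$.

*Proof:* Lemma 3.1 with $h=\eta$ shows that $P_\Delta$ determines $e^{\Delta A}$ and $q$. Lemma 3.4 and (5) then give $A=A'$ and $\sigma=\sigma'$. By Lemmas 3.2 and 3.3, $v=b'-b$ is an affine symmetry. It has zero linear part and commutes with shifts, so $v=c\mathbf 1$.

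Suppose that $c\ne0$. By (8), the drift $b(\cdot+s\mathbf 1)$ has the same $P_\Delta$ as $b$ for every $s$. The preceding paragraph, applied to this pair, gives $b(x+s\mathbf 1)=b(x)+\beta(s)\mathbf 1$. The function $\beta$ is continuous and additive, so $\beta(s)=\beta_0s$.

Solutions with drifts $b$ and $b'$ and the same noise therefore satisfy $X'(t)=X(t)+y(t)\mathbf 1$, where $y'=\beta_0y+c$ and $y(0)=0$. Since $y(\Delta)\ne0$, their means at time $\Delta$ differ, a contradiction. ■

The conclusion fails at $n=6r$. Add $\pm2\pi/(\sqrt3\Delta)$ to the coefficients of a linear rule at the points $(\pm r,0,\dots,0)$. Every eigenvalue moves by $0$ or $\pm2\pi\mathrm i/\Delta$, so the Gaussian transition law is unchanged.

A rate of estimation also requires an infinitesimal version of Theorem 3.1.

**Theorem 3.2:** Let $\Lambda=\mathbb Z^d$ or $n>6r$, and let $b,v\in\mathcal B$. If $\dot P_\Delta g=0$ for every regular $g$ that depends on finitely many sites, then $v=0$.

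*Proof:* Truncating the argument of $g$ and using dominated convergence extends the hypothesis to all regular $g$. By Lemmas 3.2 and 3.3, $v$ is an affine symmetry.

The form $q$ is that of a convolution with strictly positive Fourier transform. The second identity in (9) thus shows that the Fourier transform of $e^{sV}$ has modulus one. Consequently $e^{-sV}W$ has the same law as $W$. The process $\phi_{-s}(X)$ then solves an equation of the form (3), with drift $e^{-sV}b\circ\phi_s\in\mathcal B$. By (8) it has the same $P_\Delta$ as $X$, so Theorem 3.1 identifies this drift with $b$.

It follows that $v$ commutes with every $P_t$. The variational equation and the Markov property now give

$$0=\dot P_\Delta g=\int_0^\Delta P_t\,vP_{\Delta-t}g\,dt=\Delta\,vP_\Delta g.$$

Hence $X(\Delta;x)$ and $X(\Delta;\phi_s(x))$ have the same law. Lemma 3.1 implies that $\phi_s(x)=x$ for all $s$ and $x$. ■

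## IV. Lower Bound

We now specify the statistical problem. Fix linearly independent admissible rules $f_1,\dots,f_p$ and a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. The true rule is $f_\theta=\sum_k\theta_kf_k$ with $\theta\in\Theta$, its drift is $b_\theta$, and $\sigma$ is known.

The system lives on a periodic grid with $n>6r$. It starts at time $-t_0\le-\Delta$ from any deterministic state with $|X(-t_0)|^2\le QN$. Writing $x_m=X(m\Delta)$, we observe $x_0,\dots,x_M$, where $M\ge1$. We assume one of the following:

- **(H)** The horizon is bounded: $t_0+M\Delta\le T$. No stability is required.
- **(S)** For all $\theta\in\Theta$, the Fourier transform of the linear part has real part at most $-\kappa<0$. The horizon is arbitrary.

Constants below may depend on the dictionary, $\Theta$, $d$, $\sigma$, $\Delta$, $Q$, and $T$ or $\kappa$. They do not depend on $N$, $M$, $\theta$, $t_0$, or the initial state.

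**Lemma 4.1:** We have $\mathbb E|X(t)|^2\le CN$ for $-t_0\le t\le M\Delta$, and there is a constant $C_0$ such that

$$\mathbb P\Big[\sum_{m=-1}^{M-2}|x_m|^2>C_0NM\Big]\le\frac{C}{NM}.$$

*Proof:* The drift is Lipschitz in the Euclidean norm, uniformly in $n$. Under (H), Gronwall's inequality gives the moment bound. It also shows that $(\sum_m|x_m|^2)^{1/2}$ is a Lipschitz functional of the noise with bounded constant. The Poincaré and Chebyshev inequalities give the tail bound.

Under (S), let $G$ solve the linear equation from $G(-t_0)=0$. By (2), $|b_\theta(x)-Ax|\le\kappa|x|/2+C\sqrt N$. The resulting differential inequality for $|X-G|$ gives

$$|X(t)|\le Z(t):=C\sqrt N+|G(t)|+\frac\kappa2\int_{-t_0}^te^{-\kappa(t-s)/2}|G(s)|\,ds,$$

and $\mathbb E[Z(t)^2]\le CN$. A shift $\gamma$ of the noise changes $G(t)$ by at most $\sigma\int_{-t_0}^te^{-\kappa(t-s)}|\gamma'(s)|ds$. By the Cauchy–Schwarz inequality, $(\sum_mZ(m\Delta)^2)^{1/2}$ is therefore Lipschitz with bounded constant, and we conclude as before. ■

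**Lemma 4.2:** If $t_0=\Delta$, then for every allowed initial state, every estimator satisfies

$$\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|^2\ge\frac{c}{NM}.$$

*Proof:* By Girsanov's theorem and Lemma 4.1, the Kullback–Leibler divergence between the laws of the whole path under $\theta$ and $\theta'$ is

$$\frac1{2\sigma^2}\mathbb E_\theta\int_{-\Delta}^{M\Delta}|b_\theta(X)-b_{\theta'}(X)|^2dt\le CNM|\theta-\theta'|^2.$$

Sampling cannot increase it. Apply the two-point bound [15, Thm. 2.2] with $|\theta-\theta'|$ a small multiple of $(NM)^{-1/2}$. ■

## V. Pattern Estimator

The estimator finds occurrences of finitely many spatial patterns and records what happens at those places one interval later. It then fits these conditional averages, without approximating any time derivative.

In this section and the next, $E$ and $P^\theta=P^\theta_\Delta$ refer to $\mathbb Z^d$, and periodic fields are viewed as elements of $E$. Let $W^{(n)}$ be the periodic extension of the noise in a centered box of side $n$. Define $P^{\theta,n}$ by driving (3) with $W^{(n)}$. On periodic states, this is the transition operator of the grid.

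As $n\to\infty$, $W^{(n)}\to W$ in mean square as an $E$-valued path. By the facts following (4), $P^{\theta,n}h(x)$ is jointly continuous in $(\theta,x,n)$ for Lipschitz $h$, including at $n=\infty$. For regular $h$, so is its gradient in $\theta$.

**Lemma 5.1:** There are states $z_1,\dots,z_L\in E$, regular functions $h_1,\dots,h_L$ of finitely many sites, and $c_0>0$ such that $\Phi(\theta)=(P^\theta h_l(z_l))_{l\le L}$ satisfies

$$|\Phi(\theta')-\Phi(\theta)|\ge c_0|\theta'-\theta|\qquad\text{for all }\theta,\theta'\in\Theta.$$

*Proof:* Consider the compact set of triples $(\theta,\theta',e)$ with $|e|=1$ and $\theta'-\theta=|\theta'-\theta|e$. Each pair $(h,z)$ defines a continuous function on it,

$$\int_0^1e\cdot\nabla_\theta P^{\theta+s(\theta'-\theta)}h(z)\,ds.$$

Where $\theta\ne\theta'$, this is a difference quotient, and by Theorem 3.1 it is nonzero for some $(h,z)$. Where $\theta=\theta'$, Theorem 3.2 gives the same conclusion. By compactness, finitely many of these functions have no common zero, and the sum of their squares has a positive minimum. ■

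By continuity, we may choose $\delta>0$ and $n_0$ such that

$$|\nabla_\theta P^{\theta,n}h_l(x)-\nabla\Phi_l(\theta)|\le\frac{c_0}{2\sqrt L}\tag{10}$$

whenever $\theta\in\Theta$, $\|x-z_l\|<\delta$ and $n\ge n_0$. The occurrences of pattern $l$ are

$$I_l=\{(m,j):0\le m<M,\ j\in(\mathbb Z/n\mathbb Z)^d,\ \|S^jx_m-z_l\|<\delta\}.$$

Define the observed and predicted averages

$$y_l=\frac1{|I_l|}\sum_{I_l}h_l(S^jx_{m+1}),\qquad\hat\Phi_l(\theta)=\frac1{|I_l|}\sum_{I_l}P^{\theta,n}h_l(S^jx_m).$$

The estimator is a measurable choice of

$$\hat\theta\in\arg\min_{\theta'\in\Theta}|y-\hat\Phi(\theta')|,\tag{11}$$

or a fixed point of $\Theta$ if some $I_l$ is empty.

For each of the finitely many sizes $6r<n<n_0$, we make the same construction with that grid in place of $\mathbb Z^d$. Theorems 3.1 and 3.2 apply there too.

## VI. Properties

To bound the MSE, we control the fluctuation of spatial sums and then show that every pattern occurs often.

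**Lemma 6.1:** Let $h$ be Lipschitz on $E$, and let $c_{mj}\in[0,1]$ depend only on $x_m$. For a sum over any $M$ consecutive steps,

$$\mathbb E\Big[\Big(\sum_{m,j}c_{mj}\big(h(S^jx_{m+1})-P^{\theta,n}h(S^jx_m)\big)\Big)^2\Big]\le C_hNM.$$

*Proof:* For a periodic field $z$, we have $\sum_j\|S^jz\|^2=C|z|^2$, with the sum and the Euclidean norm taken over one period. Thus $x\mapsto\sum_jc_{mj}h(S^jx)$ has Euclidean Lipschitz constant at most $C\sqrt N$. Given $x_m$, the state $x_{m+1}$ is a Lipschitz function of the intervening noise, uniformly in $n$. The Poincaré inequality bounds the conditional variance of each spatial sum by $CN$. By space-invariance, these sums are martingale differences in $m$, so their variances add. ■

**Lemma 6.2:** If $n_0$ is chosen large enough, there is $c_1>0$ such that

$$\mathbb P\big[\min_l|I_l|<c_1NM\big]\le\frac C{NM}.$$

*Proof:* Let $k_l(x)=(1-\|x-z_l\|/\delta)_+$. Any continuous path from $x$ to $z_l$ solves (3) for some continuous noise path. Since $W$ has full support, $P^\theta k_l(x)>0$ for every $\theta$ and $x$. The set

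$$\mathcal C=\Big\{x:\sum_ie^{-|i|/2}x_i^2\le2C_0\sum_ie^{-|i|/2}\Big\}$$

is compact in $E$. By continuity, $P^{\theta,n}k_l\ge p_0>0$ on $\mathcal C$ for all $l$, all $\theta$, and all large $n$. On each of the smaller grids, the same argument applies directly.

Outside the event in Lemma 4.1, Markov's inequality shows that $S^jx_{m-1}\in\mathcal C$ for at least half of the $NM$ pairs with $0\le m<M$. Then

$$|I_l|\ge\sum_{m,j}k_l(S^jx_m)\ge\frac{p_0NM}2+\sum_{m,j}\big(k_l(S^jx_m)-P^{\theta,n}k_l(S^jx_{m-1})\big).$$

Lemma 6.1 and Chebyshev's inequality give the claim with $c_1=p_0/4$. ■

**Theorem 6.1:** In the setting of Section IV, under (H) or (S), for every $\Delta>0$ there is a constant $C$ such that the estimator (11) satisfies

$$\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|^2\le\frac{C}{NM}$$

for all $n>6r$ and all allowed $M\ge1$. By Lemma 4.2, the order in $N$ and $M$ is minimax optimal.

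*Proof:* Suppose that $\min_l|I_l|\ge c_1NM$. By (10) and the convexity of $\Theta$, the map $\hat\Phi-\Phi$ has Lipschitz constant at most $c_0/2$. Lemma 5.1 and the definition of $\hat\theta$ give

$$\frac{c_0}2|\hat\theta-\theta|\le|\hat\Phi(\hat\theta)-\hat\Phi(\theta)|\le2|y-\hat\Phi(\theta)|.$$

Apply Lemma 6.1 to each coordinate, with $c_{mj}$ the indicator of $I_l$. This event then contributes at most $CNM/(c_1NM)^2$ to the MSE. On its complement the error is at most the diameter of $\Theta$, and Lemma 6.2 bounds the probability. ■

## VII. Compact State Spaces

Phases and spins take values in compact spaces, where the exponentials of Lemma 3.1 are unavailable. A spectral argument takes their place, and it also allows state-dependent noise.

Let $\mathcal M$ be a closed connected manifold of dimension $D$. By a *generator* we mean an operator $\mathcal L=g^{ij}\partial_i\partial_j+b^i\partial_i$ with smooth real coefficients and positive definite diffusion matrix $(g^{ij})$. Its inverse $g$ is a Riemannian metric.

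We use the following classical facts. The semigroup $P_t=e^{t\mathcal L}$ is analytic, hence injective. Each $P_t$ has a smooth positive kernel and a unique invariant law $\pi$, whose density is smooth and positive. As $t\to0$,

$$\operatorname{tr}P_t\sim(4\pi t)^{-D/2}\operatorname{vol}(g),\tag{12}$$

whether or not $\mathcal L$ is self-adjoint [16, Ch. 2]. By Lidskii's theorem [17] and spectral mapping, $\operatorname{tr}P_t=\sum_\nu e^{t\nu}$, where $\nu$ runs over the eigenvalues of $\mathcal L$ with algebraic multiplicity.

**Lemma 7.1:** If two generators $\mathcal L$ and $\mathcal L'$ have the same $P_\Delta$, then $g=g'$.

*Proof:* The two generators have the same invariant law $\pi$. From $\int\mathcal L|\psi|^2d\pi=0$ we obtain, in $L^2(\pi)$,

$$-\operatorname{Re}\langle\mathcal L\psi,\psi\rangle=\mathcal E(\psi):=\int g^{ij}\,\partial_i\psi\,\overline{\partial_j\psi}\,d\pi,$$

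and similarly for $\mathcal L'$ and $\mathcal E'$. Let $H$ be the self-adjoint operator of the form $(\mathcal E+\mathcal E')/2$. Then $-H$ is a generator whose metric $\bar g$ satisfies $\bar g^{-1}=(g^{-1}+g'^{-1})/2$.

List the distinct nonzero eigenvalues $\mu_1,\mu_2,\dots$ of $P_\Delta$. Let $F_k$ be the generalized eigenspace of $\mu_k$, let $d_k$ be its dimension, and put $\lambda_k=-\Delta^{-1}\log|\mu_k|$. Both generators preserve $F_k$, and all of their eigenvalues on it have real part $-\lambda_k$.

Choose an orthonormal basis $B_k$ of the orthogonal complement of $F_1+\dots+F_{k-1}$ in $F_1+\dots+F_k$. Subtracting the traces on these two invariant spaces gives

$$\sum_{\psi\in B_k}\mathcal E(\psi)=d_k\lambda_k=\sum_{\psi\in B_k}\mathcal E'(\psi).$$

Two applications of Jensen's inequality, as in Peierls' inequality, yield

$$d_ke^{-t\lambda_k}\le\sum_{\psi\in B_k}e^{-t\langle H\psi,\psi\rangle}\le\sum_{\psi\in B_k}\langle e^{-tH}\psi,\psi\rangle.$$

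The union of the $B_k$ is orthonormal, and so

$$\max(\operatorname{tr}P_t,\operatorname{tr}P'_t)\le\sum_kd_ke^{-t\lambda_k}\le\operatorname{tr}e^{-tH}.$$

By (12), $\operatorname{vol}(\bar g)$ is at least as large as both $\operatorname{vol}(g)$ and $\operatorname{vol}(g')$. However, $a\mapsto(\det a)^{-1/2}$ is strictly convex on positive definite matrices. Hence $\operatorname{vol}(\bar g)<(\operatorname{vol}(g)+\operatorname{vol}(g'))/2$ unless $g=g'$. ■

Compactness matters here, since aliased linear systems on $\mathbb R^D$ can have different noise covariances [6].

**Theorem 7.1:** Two generators $\mathcal L,\mathcal L'$ on $\mathcal M$ have the same $P_\Delta$ if and only if

$$\mathcal L=\mathcal L_0+k,\qquad\mathcal L'=\mathcal L_0+k',$$

where $\mathcal L_0$ is a generator, $k$ and $k'$ are Killing fields of its metric that commute with $\mathcal L_0$, and the flows of $k$ and $k'$ agree at time $\Delta$. In particular, a generator whose metric has no nonzero Killing field is determined by $P_\Delta$.

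*Proof:* The condition is sufficient because $e^{\Delta\mathcal L}=e^{\Delta\mathcal L_0}e^{\Delta k}$.

Conversely, suppose that the transition operators agree. By Lemma 7.1, $v=\mathcal L'-\mathcal L$ is a vector field. It commutes with $P_\Delta$, and so does its flow $\phi_s$, as in Lemma 3.2. The conjugate of $\mathcal L$ by $\phi_s$ therefore has the same $P_\Delta$. A second application of Lemma 7.1 shows that $\phi_s$ is an isometry.

Let $\Gamma$ be the compact Lie group of isometries that commute with $P_\Delta$. We have shown that every generator with this $P_\Delta$ differs from $\mathcal L$ by an element of the Lie algebra of $\Gamma$. This applies to all conjugates of $\mathcal L$ by $\Gamma$, and hence to their Haar average $\mathcal L_0$, which commutes with $\Gamma$. Thus $k=\mathcal L-\mathcal L_0$ and $k'=k+v$ are Killing fields that commute with $\mathcal L_0$. Injectivity of $e^{\Delta\mathcal L_0}$ gives $e^{\Delta k}=e^{\Delta k'}$. ■

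For example, consider (1) on a periodic grid with smooth $2\pi$-periodic rules, and observe the field modulo $2\pi$. The Killing fields of a flat torus are constant, and the space-invariant ones are multiples of $\mathbf 1$. The noise level is therefore always determined. The drift is also determined unless it is invariant under a common rotation of all phases. In that case the only ambiguity is an added uniform frequency in $(2\pi/\Delta)\mathbb Z$.

## VIII. Conclusion

For scalar, asymptotically linear, space-invariant systems on grids longer than six stencil radii, the governing equation is determined at every sampling interval. For finite dictionaries, with a bounded horizon or a stable linear part, the $N^{-1}M^{-1}$ scaling found in [1] holds for the nonlinear continuous-time equation itself. On closed manifolds, aliasing arises only from rigid motions.

The patterns and constants of the estimator come from a compactness argument, and the constants may be very large for long intervals. Explicit constants, rules of superlinear growth, and rates uniform in $N$ for compact-valued fields remain open.
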